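\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cvg}{\mathrm{cvg}}
\newcommand{\hcvg}{\widehat{\mathrm{cvg}}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf Confidence Intervals of Oracle Length for\\ Deep Nonparametric Regression}
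\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the regression function $f^*$ could be observed without noise on a hold-out sample, confidence intervals for $f^*(X)$ around any fitted network could be calibrated as in split conformal prediction. We show that, to first order, noisy responses do equally well.

Let $f^*$ follow a hierarchical composition model whose components have smoothness above one, and let $n^{-1/(2+\gamma)}$ be its estimation rate. From a large family of candidate bands we construct an interval with coverage $1-\alpha$, uniformly over the model. Its length exceeds that of the shortest candidate with slightly higher coverage by $O((n\log n)^{-1/(2+\gamma)})$, which is of smaller order than the estimation rate. The fitted network and the covariate distribution are arbitrary. The noise is sub-Exponential, with an unknown conditional variance that need not be smooth.

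We prove that this remainder is optimal, including the logarithm, as soon as the model contains sums of three components. We also show that the gain over the estimation rate disappears if a multivariate outer component may be merely Lipschitz.

\medskip
\noindent\textbf{Keywords:} Inference, deep learning, deconvolution, wild bootstrap, minimax lower bounds.
\end{abstract}

\section{Introduction}

There are many ways to draw error bars around a neural network, among them the bootstrap, ensembles and approximate posteriors. It is much harder to tell whether the bars have the right size. For prediction intervals, one counts the held-out responses that they contain \citep{lei2018}. For confidence intervals this count is unavailable, because the target is never observed and the noise is far larger than the intervals.

To state the problem, let $\{(x_i,y_i)\}_{i=1}^n\subset[0,1]^d\times\RR$ be independent copies of $(X,Y)$ with
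\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\epsilon_i,\qquad \E(\epsilon_i\mid x_i)=0,\qquad \mathrm{Var}(\epsilon_i\mid x_i)=g^*(x_i).
\end{equation}
The law $\PP_X$ of $X$ and the function $g^*$ are unknown. We assume that, for a given $R\ge1$,
\begin{equation}\label{eq:tail}
\|f^*\|_\infty\le R,\qquad \E\{\exp(|Y|/R)\mid X\}\le3 .
\end{equation}
We seek intervals $\hat C(x)$ with $\PP(f^*(X)\in\hat C(X))\ge1-\alpha$ for a new covariate $X$. For a fit $\hat f$ trained on other data, the ideal interval of constant width is $\hat f\pm Q(\alpha)$, where $Q(\alpha)$ is the $(1-\alpha)$-quantile of $|\hat f(X)-f^*(X)|$. The question of this paper is whether this oracle can be matched. Replacing $f^*$ by a second estimator does not answer it: when $\hat f$ is rate optimal, the error of the replacement is as large as the quantity being measured.

\citet{padilla2024} posed the problem of covering $f^*(X)$ with dense ReLU networks. They work in the hierarchical composition models of \citet{kohler2021}, where networks attain dimension-free rates; see also \citet{schmidt2020}. Their bootstrap interval bounds the mean squared error of the fit with the help of an estimate of $g^*$, and then applies Markov's inequality. The interval of their Theorem 5 involves unknown population quantities. In their Corollary 3 these are replaced by deterministic bounds, and the length then decays only as a power of $1/\log n$.

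Coverage on average over the covariates goes back to \citet{wahba1983} and \citet{nychka1988}. Later contributions include the bootstrap bands of \citet{hall2013}, the rate-adaptive bands of \citet{cai2014}, and the intervals of \citet{armstrong2022}, which guard against all error laws with given moments. Honest confidence balls \citep{li1989,baraud2004,robins2006} also give such intervals through Markov's inequality. For deep networks, \citet{ohn2026} obtains honest adaptive credible balls with a fixed inflation factor, under Gaussian noise and a regularity condition on the approximation errors of $f^*$. These methods control the order of the length, or its worst case given a few moments. They do not recover the oracle length for a general fit. Some assumption on $f^*$ is needed for short intervals to exist at all \citep{barber2020}.

The closest results in technique concern the Gaussian white noise model with known noise level. There, \citet{lepski1999} found that the $L_1$ norm of a function of smoothness $p$ can be estimated at the rate $(n\log n)^{-p/(2p+1)}$, faster than the function itself. \citet{han2020} proved this rate optimal over Besov balls with finite integrability index, and noted that their lower bound does not extend to H\"older balls. In conformal prediction, \citet{cohen2025} estimate the noise-free threshold from noisy labels. To our knowledge, it was not known whether the error distribution of a deep regression estimator can be learned at a resolution finer than the minimax estimation rate.

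\subsection{Summary of results}

Let $\gamma$ be the largest ratio of input dimension to smoothness among the components of the model. The minimax estimation rate is $n^{-1/(2+\gamma)}$, and we write
\[
\rho_n=(n\log n)^{-1/(2+\gamma)}.
\]
\begin{enumerate}
\item \textbf{General framework.} Theorem~\ref{thm:general} estimates the true coverage of exponentially many bands at once, up to a widening that is computed from the data. It applies whenever $f^*$ is close to one of a list of linear spaces. It needs neither a design density nor an estimate of $g^*$.

\item \textbf{Composition models.} When all components have smoothness above one, Theorem~\ref{thm:main} gives valid intervals whose length is that of the oracle at a slightly higher level, with leading constant one, plus $O(\rho_n)$. The remainder adapts to a range of smoother models. Corollary~\ref{cor:exact} gives asymptotically exact coverage around any fit whose error, at the minimax scale or a larger one, has a continuous limit law. That law may be unknown, biased and non-Gaussian.

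\item \textbf{Optimality.} Theorem~\ref{thm:lower} shows that no honest procedure improves on $\rho_n$ once the model contains sums of three components. The proof stores an unbounded random signal in three H\"older functions by means of an expander graph.

\item \textbf{A threshold at smoothness one.} Theorem~\ref{thm:lip} shows that the remainder is at least of order $n^{-1/(2+\gamma)}$ if a multivariate outer component may be merely Lipschitz. Thus two models can have the same estimation rate while only one of them permits first-order calibration.
\end{enumerate}

\subsection{Notation}

The supremum norm and the $\mathcal L_2(\PP_X)$ norm are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We identify a function with its vector of values at $x_1,\dots,x_n$. For vectors, $\|v\|$ is the Euclidean norm and $\|v\|_n^2=\|v\|^2/n$. For a finite-dimensional linear space $V$ of functions, $d_n(f,V)=\min_{v\in V}\|f-v\|_n$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$, and $\ii=\sqrt{-1}$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the statement at hand. They never depend on $n$, on the law of $(X,Y)$ or on the bands.

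\subsection{Outline}

Section~\ref{sec:method} describes the procedure. Section~\ref{sec:theory} states the general result, its consequences for composition models and the lower bounds. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Bands and the oracle}

A \emph{band} is a measurable map $C(x)=[C_-(x),C_+(x)]$ with $C_-\le C_+$. Its coverage and length are
\[
\cvg(C)=\PP_X\{f^*(X)\in C(X)\},\qquad \len(C)=\int (C_+-C_-)\,d\PP_X .
\]
For $t\in\RR$ let $C^t=[C_--t,\,C_++t]$, which is empty where the endpoints cross.

The user supplies a finite family $\cC$ of bands with endpoints in $[-3R,3R]$. It is built from separate training data, and we treat it as fixed. Examples are $\hat f\pm t$ and $\hat f\pm t\sqrt{\hat g}$ for a grid of $t$, or bootstrap bands at a grid of nominal levels. An oracle who knows $f^*$ and $\PP_X$ attains the length
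\[
\opt(\alpha)=\min\{\len(C):\ C\in\cC,\ \cvg(C)\ge1-\alpha\},
\]
with $\min\emptyset=\infty$. We also use the enlarged family $\cB=\{C^{k/n}:C\in\cC,\ k=0,\dots,n\}$.

\subsection{Smoothers with bounded leverage}

Under an arbitrary design, a least squares fitted value can be dominated by one response. We prevent this by down-weighting a small fraction of the sample. The next lemma is a version of the coherence-reducing reweighting of \citet{cohen2015}.

\begin{lemma}\label{lem:smoother}
Let $V$ be a linear space of functions with $\dim V\le N$, and let $u>0$. For any $x_1,\dots,x_n$ there are a set $I\subset\{1,\dots,n\}$, omitting at most $N/u$ indices, and a matrix $T\in\RR^{n\times n}$ of rank at most $N$, such that $(Tv)_i=v(x_i)$ for all $v\in V$ and $i\in I$, and
\begin{equation}\label{eq:T}
\|T\|_{\op}\le1,\qquad \max_{i,j}|T_{ij}|\le u,\qquad \max_i\sum_jT_{ij}^2\le u,\qquad \max_j\sum_iT_{ij}^2\le u .
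\end{equation}
\end{lemma}

\subsection{Confidence intervals}\label{sec:steps}

The idea is as follows. A linear fit in a space of dimension $N$ has noise of order $\sqrt{N/n}$ at a typical point. This noise cannot be removed from an individual fitted value. It can be removed from their \emph{distribution}, by deconvolution, down to the resolution $\sqrt{N/(n\log n)}$. Balancing this against an approximation error $N^{-1/\gamma}$ gives $\rho_n$. In a composition model, however, a suitable space has to be learned, and its approximation error has to be certified at a scale below the estimation rate.

The inputs are:
\begin{itemize}
\item a tolerance $\varepsilon\in(0,1]$ and a constant $a\in(0,1)$;
\item a pilot function $\tilde f$ with $\|\tilde f\|_\infty\le R$, independent of the sample, and a bound $\eta$ on its error;
\item a finite list $\cL$ of \emph{reference spaces} of dimension at most $M$, one of which is supposed to lie within $\delta$ of $f^*$;
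\item a finite list $\cV$ of \emph{working spaces}, each labelled with an integer $N_V$ such that $\dim V\le N_V\le M$.
\end{itemize}
Put
\begin{equation}\label{eq:zeta}
L=\log(n|\cV||\cL|),\qquad \zeta^2=\frac{\log^3n}{n}\bigl(\sqrt{ML}+L+M\eta^2\bigr).
\end{equation}
Let $\kappa(z)=\frac{3}{8\pi}\{\sin(z/4)/(z/4)\}^4$. This is a symmetric probability density with variance $12$, whose characteristic function $\kappa^{\mathrm{ft}}$ vanishes outside $[-1,1]$.

\medskip
\textbf{Step 1.} Clip $y_j$ to $[-2R\log n,2R\log n]$ and call the result $\bar y_j$. Form the residuals $r_j=\bar y_j-\tilde f(x_j)$.

\medskip
\textbf{Step 2.} For $V\in\cV$, apply Lemma~\ref{lem:smoother} with $u_V=N_V/(\varepsilon n)$ to get $(I_V,T_V)$. For $V\in\cV$ and $W\in\cL$, apply it to the sum $V+W$ with $u_0=2M/(\varepsilon n)$ to get $(I_{V,W},T_{V,W})$. Each of these sets omits at most $\varepsilon n$ indices.

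\medskip
\textbf{Step 3.} Let $A=A_{V,W}$ be the matrix $T_{V,W}-T_V$ with the rows outside $I_V\cap I_{V,W}$ set to zero. Compute
\[
U(V,W)=\|A\bar y\|_n^2-\frac1n\sum_{i,j}A_{ij}^2r_j^2,\qquad
\hat\beta(V)=2\delta+2\zeta+\Bigl\{2\max_{W\in\cL}U(V,W)_+\Bigr\}^{1/2}.
\]
The number $\hat\beta(V)$ bounds the bias of $T_V$ by pairwise comparisons, in the manner of \citet{goldenshluger2011}.

\medskip
\textbf{Step 4.} Define
\[
\tau_V^2=\frac{32R^2u_V}{a\log n},\qquad \hat\Delta=\min_{V\in\cV}\frac{\hat\beta(V)+4\tau_V}{\sqrt\varepsilon},
\]
and let $\hat V$ attain the minimum.

\medskip
\textbf{Step 5.} For $V\in\cV$ set $s_i^2=\min\{\sum_j(T_V)_{ij}^2r_j^2,\ 16R^2u_V\}$ and
\begin{equation}\label{eq:est}
\hcvg_V(C)=\frac1{2\pi n}\sum_{i\in I_V}\int_{C(x_i)}\int_{\RR}\kappa^{\mathrm{ft}}(\tau_Vt)\exp\Bigl\{\ii t\bigl((T_V\bar y)_i-z\bigr)+\frac{t^2s_i^2}{2}\Bigr\}\,dt\,dz .
\end{equation}
The estimated coverage of a band $C$ is $\hcvg(C)=\hcvg_{\hat V}(C)$.

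\medskip
\textbf{Step 6.} Among the $C\in\cB$ with $\hcvg(C)\ge1-\alpha+5\varepsilon$, take one with the smallest average width over $x_1,\dots,x_n$, and output $\hat C=C^{\hat\Delta}$. If there is none, output $[-R,R]$.

\medskip
Formula \eqref{eq:est} integrates a deconvolution kernel \citep{stefanski1990} in which the noise variance is replaced by the sandwich estimate of \citet{white1980}. It also has a bootstrap interpretation. Apart from the cap on $s_i^2$, it adds the Gaussian wild bootstrap error \citep{wu1986}, multiplied by $\ii$, to each fitted value, and averages over the bootstrap. Imaginary noise of known variance was used in this way by \citet{lepski1999}.

\section{Theory}\label{sec:theory}

\subsection{General framework}

\begin{theorem}\label{thm:general}
\textbf{[General calibration].} Assume \eqref{eq:model} and \eqref{eq:tail}. Let $\alpha\in(0,1)$ and $1/\log n\le\varepsilon\le1$. Suppose that
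\begin{equation}\label{eq:pilot}
\|\tilde f-f^*\|_2\le\eta,\qquad \frac{\log n}{n}\le\eta^2\le n^{-a},
\end{equation}
and that
\begin{equation}\label{eq:kraft}
\max_{V\in\cV}N_V\le n^{1-a},\qquad \sum_{V\in\cV}\exp(-n^{-a}N_V)\le\frac1{n|\cB|}.
\end{equation}
There are $n_0$ and $c_1$, depending only on $a$ and $R$, such that for $n\ge n_0$ the following statements hold together with probability at least $1-11/n$.
\begin{enumerate}
\item[(a)] The widening satisfies
\[
\hat\Delta\le\frac{c_1}{\varepsilon}\biggl[\min_{V\in\cV}\Bigl\{d_n(f^*,V)+\sqrt{\frac{N_V}{n\log n}}\Bigr\}+\delta+\zeta\biggr].
\]
\item[(b)] If $\min_{W\in\cL}d_n(f^*,W)\le\delta$, then
\begin{equation}\label{eq:audit}
\cvg(C^{-\hat\Delta})-5\varepsilon\ \le\ \hcvg(C)\ \le\ \cvg(C^{\hat\Delta})+5\varepsilon\qquad\text{for all }C\in\cB,
\end{equation}
and $\cvg(\hat C)\ge1-\alpha$.
\item[(c)] If in addition $\hat\Delta\le1$, then $\len(\hat C)\le\opt(\alpha-10\varepsilon)+5\hat\Delta$.
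\end{enumerate}
\end{theorem}

Part (a) is the usual balance of bias and variance, with $n\log n$ in place of $n$. Condition \eqref{eq:kraft} asks that the logarithm of the number of working spaces be polynomially smaller than their dimension. We next show that composition models meet this requirement.

\subsection{Hierarchical composition models}

For $p\ge1$ let $k$ be the largest integer strictly below $p$. For $m:\RR^K\to\RR$, let $\|m\|_{C^p}$ be the largest of the supremum norms of the partial derivatives of order at most $k$ and of the $(p-k)$-H\"older constants of those of order $k$.

\begin{definition}[\citealp{kohler2021}]
Let $\cP$ be a finite subset of $[1,\infty)\times\{1,2,\dots\}$. The class $\cH(0,\cP)$ consists of the coordinate functions on $[0,1]^d$. For $l\ge1$, the class $\cH(l,\cP)$ consists of all functions $m(f_1,\dots,f_K)$ with $(p,K)\in\cP$, $\|m\|_{C^p}\le R$ and $f_1,\dots,f_K\in\cH(l-1,\cP)$.
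\end{definition}

Fix $\cH=\cH(l,\cP)$ with $l\ge1$. Let $\cM(\cH)$ be the set of laws that satisfy \eqref{eq:model} and \eqref{eq:tail} with $f^*\in\cH$. Let $p_{\min}$ and $K_{\max}$ be the smallest $p$ and the largest $K$ in $\cP$, and put
\[
\gamma=\max_{(p,K)\in\cP}\frac Kp,\qquad q=\min\{2,p_{\min}\},\qquad \lambda=\frac{q}{2q-1}.
\]
Note that $\lambda<1$ exactly when $p_{\min}>1$.

\begin{lemma}\label{lem:library}
Suppose that $p_{\min}>1$. For each $\delta\in(0,1]$ there is a list $\cL(\cH,\delta)$ of linear spaces of dimension $O(\delta^{-\gamma})$, with $\log|\cL(\cH,\delta)|\lesssim\delta^{-\lambda\gamma}$, such that every $f\in\cH$ is within $\delta$ of one of them in supremum norm. Moreover, $\cH$ contains a $\delta$-net for the supremum norm whose log-cardinality is $O(\delta^{-\gamma})$.
\end{lemma}

\citet{baraud2014} approximate compositions by lists of linear spaces, obtained by discretizing the inner functions. We use tangent spaces, which are linear in all components at once. A much coarser discretization then suffices, so that finding a good space is easier than finding $f^*$ within it.

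In the next theorem the pilot is computed from a second, independent sample of size $n$.

\begin{theorem}\label{thm:main}
\textbf{[Oracle length].} Suppose that $p_{\min}>1$, and let $0<s<\gamma/(2+\gamma)$. There are constants $n_0$ and $c_2$, depending only on $(d,l,\cP,R,s)$, and a choice of inputs in Section~\ref{sec:steps}, with the following property. Let $n\ge n_0$, $\alpha\in(0,1)$, $1/\log n\le\varepsilon\le1$ and $\log|\cC|\le n^s$. Under every law in $\cM(\cH)$, with probability at least $1-12/n$, the bounds \eqref{eq:audit} hold, $5\hat\Delta\le c_2\rho_n/\varepsilon$, and
\begin{equation}\label{eq:oracle}
\cvg(\hat C)\ge1-\alpha,\qquad \len(\hat C)\le\opt(\alpha-10\varepsilon)+\frac{c_2}{\varepsilon}\,\rho_n .
\end{equation}
Furthermore, let
\[
\gamma_0=\max\Bigl\{\frac{1+\lambda}{2}\,\gamma,\ \frac{(2+\gamma)^2}{4+\gamma}-2\Bigr\}<\gamma .
\]
Take finitely many other composition classes $\cH'$, with $p'_{\min}\ge p_{\min}$, $\gamma_0<\gamma'\le\gamma$ and $s<\gamma'/(2+\gamma')$. The inputs and constants can be chosen, depending on this list, so that the statement above still holds, and so that $\rho_n$ can be replaced by $(n\log n)^{-1/(2+\gamma')}$ whenever $f^*\in\cH\cap\cH'$.
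\end{theorem}

The coverage in \eqref{eq:oracle} is conditional on the data. Running the procedure at level $\alpha-12/n$ gives $\PP(f^*(X)\in\hat C(X))\ge1-\alpha$. We now specialize to intervals of constant width. Let $Q(\alpha)$ be the smallest $t\ge0$ with $\cvg(\hat f\pm t)\ge1-\alpha$.

\begin{corollary}\label{cor:exact}
\textbf{[Arbitrary fitted networks].} Suppose that $p_{\min}>1$, and fix $\alpha\in(0,1)$. Let $\hat f$ be any function with $\|\hat f\|_\infty\le R$. Take $\cC=\{\hat f\pm2Rk/n:k=0,\dots,n\}$ and $\varepsilon=\varepsilon_n=(\log n)^{-1/(4+2\gamma)}$. For large $n$, under every law in $\cM(\cH)$ and with probability at least $1-12/n$, the output has the form $\hat f\pm\hat Q$, where
\begin{equation}\label{eq:Q}
Q(\alpha)\ \le\ \hat Q\ \le\ Q(\alpha-10\varepsilon_n)+O\bigl(\varepsilon_n\,n^{-1/(2+\gamma)}\bigr).
\end{equation}
Now let $\hat f$ and the law depend on $n$. Suppose that, for some $a_n\gtrsim n^{-1/(2+\gamma)}$, the variable $|\hat f(X)-f^*(X)|/a_n$ converges weakly to a law with no atoms and a unique $(1-\alpha)$-quantile. Then $\hat Q/Q(\alpha)\to1$ and $\cvg(\hat C)\to1-\alpha$ in probability.
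\end{corollary}

The corollary applies, conditionally on the training data, to dense ReLU networks fitted by least squares or by gradient descent. The fit does not have to be undersmoothed, and neither $a_n$ nor the limit law has to be known.

\begin{remark}
Suppose that $\hat f$ is trained on $n_{\mathrm{tr}}$ observations. Then $\rho_n=o(n_{\mathrm{tr}}^{-1/(2+\gamma)})$ exactly when $n/(n_{\mathrm{tr}}/\log n_{\mathrm{tr}})\to\infty$. Hence a vanishing fraction of the data is enough for calibration.
\end{remark}

\begin{remark}
Applying \eqref{eq:audit} to the bands $[-3R,\hat f+t]$, for $t$ in a grid of $[-2R,2R]$, estimates the whole distribution function of $f^*(X)-\hat f(X)$. The vertical error is $5\varepsilon$ and the horizontal error is $O(\rho_n/\varepsilon)$.
\end{remark}

\subsection{Lower bounds}

A \emph{procedure} is any map, possibly randomized, from $n$ observations to a band $\hat C$. It is \emph{honest} if $\PP(f^*(X)\in\hat C(X))\ge1-\alpha$ under every law in $\cM(\cH)$. Let $(p_*,K_*)\in\cP$ satisfy $K_*/p_*=\gamma$.

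\begin{theorem}\label{thm:lower}
\textbf{[Optimality of the remainder].} Suppose that $d\ge3K_*$ and $K_{\max}^{\,l-1}\ge3$. Fix $\alpha,\alpha'\in(0,1)$. There is $c>0$ such that, for all large $n$ and every honest procedure, some law in $\cM(\cH)$ satisfies
\[
\PP_X\{f^*(X)=0\}\ge1-\alpha'\qquad\text{and}\qquad\E\,\len(\hat C)\ge c\,\rho_n .
\]
This remains true if $\PP_X$ is revealed and the noise is Gaussian with known constant variance.
\end{theorem}

Take $\cC=\{[0,0]\}$ and $\alpha'=\alpha-10\varepsilon$. The oracle length in Theorem~\ref{thm:lower} is then zero. So, for every fixed $\varepsilon<\alpha/10$, the order of the remainder in \eqref{eq:oracle} cannot be improved by any honest procedure.

The last theorem shows that the remainder is of lower order than the worst-case length, and that the hypothesis $p_{\min}>1$ cannot be dropped.

\begin{theorem}\label{thm:lip}
\textbf{[The leading term and the Lipschitz case].} Fix $\alpha\in(0,1)$. There is $c>0$ such that the following hold for all large $n$.
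\begin{enumerate}
\item[(a)] Let $d\ge K_*$. Every honest procedure has $\E\,\len(\hat C)\ge cn^{-1/(2+\gamma)}$ under some law in $\cM(\cH)$. For every estimator $\hat f$ based on $n$ observations, there is a law in $\cM(\cH)$ under which $Q(\alpha)\ge cn^{-1/(2+\gamma)}$ with probability at least $3/4$.
\item[(b)] Let $d\ge2K_*$ and $l\ge2$, and suppose that $(1,K)\in\cP$ for some $K\ge2$. There is a law in $\cM(\cH)$ with $f^*\equiv0$ under which every honest procedure has $\E\,\len(\hat C)\ge cn^{-1/(2+\gamma)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The range of $s$ in Theorem~\ref{thm:main} cannot be extended beyond $\gamma/(2+\gamma)$. Let $\cC$ consist of the bands $f\pm\rho_n$, with $f$ in a $\rho_n$-net of $\cH$. Then $\log|\cC|\lesssim(n\log n)^{\gamma/(2+\gamma)}$ and the oracle length is always at most $2\rho_n$. For this family, \eqref{eq:oracle} would contradict Theorem~\ref{thm:lip}(a).
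\end{remark}

\section{Conclusion}\label{sec:conclusion}

In composition models with smoothness above one, the distribution of the error of a fit can be learned more accurately than the regression function. This gives honest confidence intervals for $f^*(X)$ that match the oracle up to a remainder of order $(n\log n)^{-1/(2+\gamma)}$. The order is sharp once sums of three components are allowed.

These results concern what is statistically possible. The constants are large, the gain is logarithmic, and we report no experiments. The lists of Lemma~\ref{lem:library} are searched exhaustively. Theorem~\ref{thm:general} accepts any lists, and it would be useful to know when the features of a few trained networks can take their place.

We have not determined the best dependence on $\varepsilon$ or the largest range of adaptation. Nor do we claim that the power of the logarithm is sharp for models with fewer than three summands, such as a single H\"older ball.

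\begin{thebibliography}{99}\small
\bibitem[Armstrong et~al.(2022)]{armstrong2022} T.~B. Armstrong, M.~Koles\'ar and M.~Plagborg-M{\o}ller. Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90, 2022.
\bibitem[Baraud(2004)]{baraud2004} Y.~Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Baraud and Birg\'e(2014)]{baraud2014} Y.~Baraud and L.~Birg\'e. Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 2014.
\bibitem[Barber(2020)]{barber2020} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.
\bibitem[Berinde et~al.(2008)]{berinde2008} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference}, 2008.
\bibitem[Boucheron et~al.(2013)]{blm2013} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
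\bibitem[Cai et~al.(2014)]{cai2014} T.~T. Cai, M.~Low and Z.~Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109, 2014.
\bibitem[Cohen et~al.(2015)]{cohen2015} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{Innovations in Theoretical Computer Science}, 2015.
\bibitem[Cohen et~al.(2025)]{cohen2025} Y.~Cohen, J.~Goldberger and T.~Tirer. Efficient conformal prediction for regression models under label noise. Preprint, 2025.
\bibitem[Goldenshluger and Lepski(2011)]{goldenshluger2011} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Hall and Horowitz(2013)]{hall2013} P.~Hall and J.~Horowitz. A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.}, 41, 2013.
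\bibitem[Han et~al.(2020)]{han2020} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, 177, 2020.
\bibitem[Ingham(1934)]{ingham1934} A.~E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 9, 1934.
\bibitem[Kohler and Langer(2021)]{kohler2021} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Kolmogorov and Tikhomirov(1961)]{kt1961} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2}, 17, 1961.
\bibitem[Lei et~al.(2018)]{lei2018} J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani and L.~Wasserman. Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.}, 113, 2018.
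\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Li(1989)]{li1989} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Madrid Padilla et~al.(2024)]{padilla2024} C.~M. Madrid Padilla, O.~H. Madrid Padilla, Y.~L. Kei, Z.~Zhang and Y.~Chen. Confidence interval construction and conditional variance estimation with dense ReLU networks. arXiv:2412.20355, 2024.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[McLeish(1974)]{mcleish1974} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2, 1974.
\bibitem[Nychka(1988)]{nychka1988} D.~Nychka. Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.}, 83, 1988.
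\bibitem[Ohn(2026)]{ohn2026} I.~Ohn. Adaptive deep credible sets. arXiv:2612.34116, 2026.
\bibitem[Robins and van~der Vaart(2006)]{robins2006} J.~Robins and A.~van~der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Rudelson and Vershynin(2013)]{rudelson2013} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem[Schmidt-Hieber(2020)]{schmidt2020} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Stefanski and Carroll(1990)]{stefanski1990} L.~A. Stefanski and R.~J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 21, 1990.
\bibitem[Wahba(1983)]{wahba1983} G.~Wahba. Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. Roy. Statist. Soc. B}, 45, 1983.
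\bibitem[White(1980)]{white1980} H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48, 1980.
\bibitem[Wu(1986)]{wu1986} C.~F.~J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.}, 14, 1986.
\end{thebibliography}

\appendix

\section{Proofs}

We use the inequalities of Hoeffding, Bernstein and Dvoretzky--Kiefer--Wolfowitz \citep{massart1990}, together with the following two results. In both, $z\ge1$.
\begin{enumerate}
\item[(C1)] \citep[Theorem 1.1]{rudelson2013}. Let $\xi_1,\dots,\xi_n$ be independent and centered with $|\xi_j|\le b$, and let $H$ have zero diagonal. With probability at least $1-2e^{-z}$, we have $|\xi^\top H\xi|\lesssim b^2(\|H\|_F\sqrt z+\|H\|_{\op}z)$.
\item[(C2)] \citep[Theorem 6.7, applied to $F$ and $-F$]{blm2013}. Let $r_1,\dots,r_n$ be independent with values in $[-b,b]$, and let $F:[-b,b]^n\to\RR$ be continuous. Let $\mathsf D_jF(r)$ be the largest absolute change in $F(r)$ that can be produced by altering $r_j$ alone. If $\sum_j(\mathsf D_jF)^2\le v$ everywhere, then $|F-\E F|\le\sqrt{2vz}$ with probability at least $1-2e^{-z}$.
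\end{enumerate}

\subsection{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smoother}]
Let the columns of $\Phi\in\RR^{n\times N}$ span the evaluations of $V$ at the sample. For $t>0$ and $w\in(0,1]^n$, put $\Omega=\mathrm{diag}(w)$ and $G=t\,\mathrm{Id}+\Phi^\top\Omega\Phi$. The function
\[
w\mapsto u\sum_i\log w_i-\log\det G
\]
tends to $-\infty$ when $\min_iw_i\to0$, so it has a maximizer. At the maximizer let $S=\Omega^{1/2}\Phi G^{-1}\Phi^\top\Omega^{1/2}$. This matrix has rank at most $N$ and eigenvalues in $[0,1]$. The derivative of the objective in $w_i$ is $(u-S_{ii})/w_i$. Hence $S_{ii}\le u$, with equality if $w_i<1$. Since $\mathrm{tr}\,S\le N$, the set $I=\{i:w_i=1\}$ omits at most $N/u$ indices.

We have $|S_{ij}|\le\sqrt{S_{ii}S_{jj}}\le u$ and $\sum_jS_{ij}^2\le S_{ii}\le u$. As $S$ is symmetric, $T=S\Omega^{1/2}$ satisfies \eqref{eq:T}. Moreover,
\[
T\Phi=\Omega^{1/2}\Phi-t\,\Omega^{1/2}\Phi G^{-1},
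\]
and the last term has operator norm at most $\sqrt t$. Let $t\to0$ along a sequence on which $I$ is constant and $T$ converges. The limit has all the stated properties. These properties are semialgebraic in $(\Phi,T)$, so the choice can be made measurably.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:library}]
A function $f\in\cH$ is described by a tree. Each internal node $v$ carries a pair $(p_v,K_v)\in\cP$ and a component $m_v$, and each leaf carries a coordinate. There are finitely many choices of the tree, the pairs and the coordinates, so we may fix one. Let $z_v(x)\in[-R,R]^{K_v}$ be the input of node $v$ and $f_v=m_v(z_v)$ its output. All components have bounded gradients that are H\"older of order $q-1$, with uniform constants.

Let $h\in(0,1]$. The ball $\{\|m\|_{C^{p_v}}\le R\}$ contains an $h$-net for the supremum norm on $[-2R,2R]^{K_v}$, with log-cardinality $O(h^{-K_v/p_v})$ \citep{kt1961}. Replace each $m_v$ by a nearest net point $m_v^\circ$, and write $z_v^\circ$, $f_v^\circ$ and $f^\circ$ for the resulting inputs and outputs. There are $\exp\{O(h^{-\gamma})\}$ possible collections $(m_v^\circ)$. By induction from the leaves, $\|z_v-z_v^\circ\|\lesssim h$ and $|f_v-f^\circ_v|\lesssim h$ at every $x$. This proves the claim about nets.

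Put $D_v=m_v-m_v^\circ$. A Taylor expansion with step $h^{1/q}$ in each coordinate direction gives $h^{1/q}\|\nabla D_v\|\lesssim h$ on $[-R,R]^{K_v}$. Since $q\ge2-1/q=1/\lambda$, it follows that
\[
f_v-f_v^\circ=D_v(z_v)+m_v^\circ(z_v)-m_v^\circ(z_v^\circ)=D_v(z_v^\circ)+\nabla m_v^\circ(z_v^\circ)^\top(z_v-z_v^\circ)+O(h^{1/\lambda}).
\]
Applying this identity from the root downwards yields
\[
f=f^\circ+\sum_vw_v\,D_v(z_v^\circ)+O(h^{1/\lambda}).
\]
Here $w_v(x)$ is a product of partial derivatives of the net points along the path from the root to $v$. It is bounded and depends only on the net points.

Since $\|D_v\|_{C^{p_v}}\le2R$, Taylor's theorem approximates $D_v$ within $O(h^{1/\lambda})$ by an element of a fixed space $\Pi_v$ of piecewise polynomials on a grid of mesh $h^{1/(\lambda p_v)}$. We have $\dim\Pi_v\lesssim h^{-\gamma/\lambda}$. Hence $f$ is within $O(h^{1/\lambda})$ of the space spanned by $f^\circ$ and the functions $w_v\,\pi(z_v^\circ)$ with $\pi\in\Pi_v$. This space is determined by the net points. Take $h$ to be a small constant multiple of $\delta^\lambda$.
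\end{proof}

\subsection{Deviation bounds}

In this subsection the assumptions of Theorem~\ref{thm:general} are in force, and $n$ is large in terms of $a$ and $R$. Put
\[
\bar f_j=\E(\bar y_j\mid x_j),\qquad \xi_j=\bar y_j-\bar f_j,\qquad \mu_j=\bar f_j-\tilde f(x_j),\qquad b_n=3R\log n,
\]
so that $r=\mu+\xi$. Condition \eqref{eq:tail} gives $\PP(|Y|>y\mid X)\le3e^{-y/R}$ and $\E(Y^2\mid X)\le3R^2$. Therefore
\begin{equation}\label{eq:basic}
|\bar f_j-f^*(x_j)|\le\frac{3R}{n^2}\le\frac1n,\qquad |r_j|\le b_n,\qquad \mu_j^2\le\E(r_j^2\mid x_j)\le8R^2 .
\end{equation}
By \eqref{eq:pilot} and Bernstein's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:mu}
\|\mu\|_n^2\lesssim\eta^2 .
\end{equation}
The next two lemmas are conditional on covariates that satisfy \eqref{eq:mu}. All sets and matrices of Step 2 are then deterministic.

\begin{lemma}\label{lem:U}
With probability at least $1-6/n$, for all $V\in\cV$ and $W\in\cL$,
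\[
\bigl|U(V,W)-\|A_{V,W}\bar f\|_n^2\bigr|\le\tfrac12\|A_{V,W}\bar f\|_n^2+\zeta^2 .
\]
\end{lemma}

\begin{proof}
Fix $V$ and $W$. The matrix $A=A_{V,W}$ has $\|A\|_{\op}\le2$ and rank at most $3M$. Let $D$ be the diagonal part of $A^\top A$. By \eqref{eq:T}, $0\le D_{jj}\le\min\{4,4u_0\}$. Expanding the definition of $U$,
\[
nU-\|A\bar f\|^2=2\xi^\top A^\top A\bar f+\xi^\top(A^\top A-D)\xi-2\xi^\top D\mu-\mu^\top D\mu .
\]
We have $\|A^\top A\bar f\|\le2\|A\bar f\|$ and $\|D\mu\|^2\le4\mu^\top D\mu$. Also $\|A^\top A-D\|_F\le4\sqrt{3M}$ and $\|A^\top A-D\|_{\op}\le4$. Apply Hoeffding's inequality to the two linear terms and (C1) to the quadratic term. With probability at least $1-6e^{-L}$, the right-hand side is bounded in absolute value by
\[
\tfrac12\|A\bar f\|^2+2\mu^\top D\mu+O\bigl((\sqrt{ML}+L)\log^2n\bigr).
\]
By \eqref{eq:mu}, $\mu^\top D\mu\lesssim u_0n\eta^2\le2M\eta^2\log n$. So the last two terms total at most $n\zeta^2$. A union bound over the pairs $(V,W)$ completes the proof.
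\end{proof}

Let $Z$ have density $\kappa$. The target of $\hcvg_V(C)$ is the smoothed coverage
\[
\cvg_V(C)=\frac1n\sum_{i\in I_V}\PP_Z\bigl\{(T_V\bar f)_i+\tau_VZ\in C(x_i)\bigr\}.
\]

\begin{lemma}\label{lem:deconv}
With probability at least $1-2/n$, for all $V\in\cV$ and $C\in\cB$,
\[
|\hcvg_V(C)-\cvg_V(C)|\lesssim n^{-a/4}\log^4n .
\]
\end{lemma}

\begin{proof}
Fix $V$ and $C$, and drop the subscript $V$ from $T,I,u,\tau$. Define
\[
\Psi_i(t)=\exp\{\ii t(Tr)_i+t^2s_i^2/2\},\qquad k_i(t)=1_{\{i\in I\}}\,\kappa^{\mathrm{ft}}(\tau t)\,e^{\ii t(T\tilde f)_i}\int_{C(x_i)}e^{-\ii tz}\,dz .
\]
Then
\begin{equation}\label{eq:fourier}
\hcvg_V(C)=\frac1{2\pi n}\int_{|t|\le1/\tau}\sum_ik_i(t)\Psi_i(t)\,dt .
\end{equation}
By Fourier inversion, $\cvg_V(C)$ is the same expression with $e^{\ii t(T\mu)_i}$ in place of $\Psi_i(t)$.

Condition \eqref{eq:kraft} gives $n^a\log n\le N_V\le n^{1-a}$. Hence $u\le n^{-a}\log n$ and $\tau\ge n^{-1/2}$. Bands in $\cB$ have width at most $8R$, so
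\begin{equation}\label{eq:kbar}
|k_i(t)|\le\bar k(t):=\min\{8R,2/|t|\},\qquad\int_{|t|\le1/\tau}\bar k(t)\,dt\lesssim\log n .
\end{equation}
Put $\Gamma=n^{a/4}$ and $\chi=ub_n/\tau$. For $|t|\le1/\tau$, the definition of $\tau$ gives
\begin{equation}\label{eq:sizes}
8R^2t^2u\le\log\Gamma,\qquad|\Psi_i(t)|\le\Gamma,\qquad|tT_{ij}|\,b_n\le\chi\lesssim n^{-a/2}\log^2n .
\end{equation}

\textbf{Step 1: the mean.} As in \citet{mcleish1974}, we compare $\Psi_i$ with the product
\[
P_i=\prod_j(1+\ii tT_{ij}r_j),
\]
whose expectation does not involve the variances of the $r_j$. Let $E_i$ be the event $\sum_jT_{ij}^2r_j^2\le16R^2u$. For small real $w$ we have $\log(1+\ii w)=\ii w+w^2/2+O(|w|^3)$. On $E_i$, \eqref{eq:sizes} gives $\sum_j|tT_{ij}r_j|^3\le2\chi\log\Gamma$, and so $|\Psi_i-P_i|\lesssim\Gamma\chi\log n$.

By \eqref{eq:T} and \eqref{eq:basic}, the variable $\sum_jT_{ij}^2r_j^2$ has mean at most $8R^2u$ and variance at most $8R^2u^3b_n^2$. Chebyshev's inequality gives $\PP(E_i^c)\lesssim u\log^2n$. Also $\E|P_i|^2\le\exp(8R^2t^2u)\le\Gamma$. Using the Cauchy--Schwarz inequality on $E_i^c$, we obtain
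\[
\E|\Psi_i-P_i|\lesssim\Gamma\chi\log n+\Gamma\sqrt u\log n\lesssim n^{-a/4}\log^3n .
\]

By independence, $\E P_i=\prod_j(1+\ii tT_{ij}\mu_j)$. Let $q_i=\frac12t^2\sum_jT_{ij}^2\mu_j^2$, which is at most $\log\Gamma$. Since $|(1+\ii w)e^{-\ii w}-1|\le w^2/2$ for real $w$,
\[
|\E P_i-e^{\ii t(T\mu)_i}|\le e^{q_i}-1\le\Gamma q_i .
\]
The column bound in \eqref{eq:T}, together with \eqref{eq:mu}, gives $n^{-1}\sum_iq_i\le t^2u\|\mu\|_n^2\lesssim n^{-a}\log n$. Inserting these bounds in \eqref{eq:fourier} and using \eqref{eq:kbar},
\[
|\E\,\hcvg_V(C)-\cvg_V(C)|\lesssim n^{-a/4}\log^4n .
\]

\textbf{Step 2: concentration.} Regard \eqref{eq:fourier} as a real function $F$ of $r\in[-b_n,b_n]^n$. Change $r_j$ by an amount $h$, staying in the cube. The exponent of $\Psi_i$ changes by $\ii tT_{ij}h+O(t^2T_{ij}^2b_n^2)$, because capping is $1$-Lipschitz. By \eqref{eq:sizes}, $\Psi_i$ changes by
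\[
\ii tT_{ij}h\,\Psi_i+O(\Gamma t^2T_{ij}^2b_n^2).
\]
Summing over $i$ and using the column bound,
\[
\mathsf D_jF\lesssim\frac1n\int_{|t|\le1/\tau}\Bigl\{b_n|t|\Bigl|\sum_iT_{ij}k_i(t)\Psi_i(t)\Bigr|+\bar k(t)\,\Gamma t^2b_n^2u\Bigr\}dt .
\]
As $\|T\|_{\op}\le1$, the vector $(\sum_iT_{ij}k_i\Psi_i)_j$ has Euclidean norm at most $\sqrt n\,\bar k\,\Gamma$. Minkowski's inequality, \eqref{eq:kbar} and $|t|ub_n\le\chi\le1$ now give
\[
\Bigl\{\sum_j(\mathsf D_jF)^2\Bigr\}^{1/2}\lesssim\frac{\Gamma b_n\log n}{\tau\sqrt n}\lesssim\frac{n^{a/4}\log^{5/2}n}{\sqrt{N_V}} .
\]
Apply (C2) with $z=n^{-a}N_V$. We get $|F-\E F|\lesssim n^{-a/4}\log^{5/2}n$, except with probability $2\exp(-n^{-a}N_V)$. By \eqref{eq:kraft}, these probabilities sum to at most $2/n$ over all $V$ and $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Let $\cvg_n$ and $\len_n$ denote coverage and length under the empirical law of $x_1,\dots,x_n$. The map $t\mapsto\cvg(C^t)$ is the distribution function of $\max\{C_--f^*,f^*-C_+\}(X)$. By the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities, with probability at least $1-2/n$,
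\begin{equation}\label{eq:dkw}
\max_{C\in\cB}\Bigl\{\sup_{t\in\RR}|\cvg_n(C^t)-\cvg(C^t)|+|\len_n(C)-\len(C)|\Bigr\}\lesssim\sqrt{\frac{\log(n|\cB|)}{n}}\le\min_{V\in\cV}\sqrt{\frac{N_V}{n^{1+a}}} .
\end{equation}
The last inequality follows from \eqref{eq:kraft}. We work on the event where \eqref{eq:mu}, \eqref{eq:dkw} and the conclusions of Lemmas~\ref{lem:U} and~\ref{lem:deconv} hold. It has probability at least $1-11/n$.

\medskip
\textbf{Part (a).} The matrix $A_{V,W}$ annihilates $V$, so $\|A_{V,W}\bar f\|_n\le2d_n(f^*,V)+2/n$. By Lemma~\ref{lem:U} and $\zeta\ge n^{-1/2}$, we get $\hat\beta(V)\lesssim d_n(f^*,V)+\delta+\zeta$. Also $\tau_V^2\lesssim N_V/(\varepsilon n\log n)$. The claim follows from the definition of $\hat\Delta$.

\medskip
\textbf{Part (b).} Write $V=\hat V$. Choose $W\in\cL$ and $w\in W$ with $\|f^*-w\|_n\le\delta$. On the index set $J=I_V\cap I_{V,W}$ we have $T_{V,W}w=w$, and therefore, on $J$,
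\[
f^*-T_V\bar f=(f^*-w)-T_{V,W}(\bar f-w)+A_{V,W}\bar f .
\]
Lemma~\ref{lem:U} gives $\|A_{V,W}\bar f\|_n^2\le2U(V,W)+2\zeta^2$. Hence
\[
\Bigl\{\frac1n\sum_{i\in J}\bigl(f^*(x_i)-(T_V\bar f)_i\bigr)^2\Bigr\}^{1/2}\le2\delta+\frac1n+\sqrt{2U(V,W)_+}+\sqrt2\,\zeta\le\hat\beta(V).
\]
Call $i$ good if $i\in J$ and $|f^*(x_i)-(T_V\bar f)_i|\le\hat\beta(V)/\sqrt\varepsilon$. By Markov's inequality, all but $3\varepsilon n$ indices are good. By Chebyshev's inequality, $\PP(|Z|>4/\sqrt\varepsilon)\le\varepsilon$. So, for good $i$,
\[
1_{\{f^*(x_i)\in C^{-\hat\Delta}(x_i)\}}-\varepsilon\le\PP_Z\{(T_V\bar f)_i+\tau_VZ\in C(x_i)\}\le1_{\{f^*(x_i)\in C^{\hat\Delta}(x_i)\}}+\varepsilon .
\]
Averaging over $i$ gives
\[
\cvg_n(C^{-\hat\Delta})-4\varepsilon\le\cvg_V(C)\le\cvg_n(C^{\hat\Delta})+4\varepsilon .
\]
The errors in Lemma~\ref{lem:deconv} and in \eqref{eq:dkw} are polynomially small, so their sum is at most $1/\log n\le\varepsilon$. This proves \eqref{eq:audit}. Any band $C$ accepted in Step 6 thus has $\cvg(C^{\hat\Delta})\ge1-\alpha$, and the default band has coverage one.

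\medskip
\textbf{Part (c).} We may assume that $\opt(\alpha-10\varepsilon)$ is finite and attained by $C_0\in\cC$. Let $C_1=C_0^{k/n}$ with $k=\lceil n\hat\Delta\rceil$. Then $C_1\in\cB$ and $C_1^{-\hat\Delta}\supset C_0$. By \eqref{eq:audit}, $C_1$ is accepted in Step 6. Consequently,
\[
\len(\hat C)\le\len(C_0)+4\hat\Delta+\frac2n+2\max_{C\in\cB}|\len_n(C)-\len(C)| .
\]
Since $\hat\Delta\ge\tau_{\hat V}\ge\sqrt{N_{\hat V}/(n\log n)}$, \eqref{eq:dkw} shows that the last two terms total at most $\hat\Delta$. \qed

\section{Proof of Theorem~\ref{thm:main}}

We prove both statements together by counting $\cH$ among the classes $\cH'$. Write $\rho_n'=(n\log n)^{-1/(2+\gamma')}$ and $\phi_n=n^{-2/(2+\gamma)}$.

\medskip
\textbf{Step 1: the pilot.} By Lemma~\ref{lem:library}, $\cH$ contains a $\sqrt{\phi_n}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim n\phi_n$. Let $\tilde f$ be the least squares fit over $\mathcal N$ to the clipped responses of the second sample. Write $\bar Y$ for a clipped response and $\bar f(x)=\E(\bar Y\mid X=x)$. For $f\in\mathcal N$, the variable
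\[
(\bar Y-f(X))^2-(\bar Y-\bar f(X))^2
\]
has mean $\|f-\bar f\|_2^2$ and absolute value $O(|f(X)-\bar f(X)|\log n)$. By Bernstein's inequality, with probability at least $1-1/n$, its sample average is within $\frac12\|f-\bar f\|_2^2+O(\phi_n\log^2n)$ of its mean for every $f\in\mathcal N$. Comparing $\tilde f$ with the net point nearest to $f^*$ gives $\|\tilde f-f^*\|_2^2\lesssim\phi_n\log^2n$. We take $\eta^2=\phi_n\log^3n$.

\medskip
\textbf{Step 2: the lists.} Put $\delta=n^{-1/(2+\gamma_0)}$ and $\cL=\cL(\cH,\delta)$, with $M\asymp\delta^{-\gamma}$. Let $\cV$ be the union of the lists $\cL(\cH',\rho_n')$. Label the members of $\cL(\cH',\rho_n')$ with
\[
N_V\asymp(\rho_n')^{-\gamma'}=(n\log n)^{\gamma'/(2+\gamma')}.
\]
Because $\gamma'>\gamma_0$, the ratio $\rho_n'/\delta$ grows polynomially. In particular $N_V\le M$ for large $n$. Because $p_{\min}'\ge p_{\min}$, the list $\cL(\cH',\rho_n')$ has log-cardinality $O(N_V^\lambda)$. Also $\log|\cB|\le n^s+\log(n+1)$. Since $\lambda<1$ and $s<\gamma'/(2+\gamma')$, conditions \eqref{eq:pilot} and \eqref{eq:kraft} hold for a small constant $a>0$ and all large $n$.

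\medskip
\textbf{Step 3: the remainder.} We have $L\lesssim\delta^{-\lambda\gamma}$ and $n^{-1}=\delta^{2+\gamma_0}$. The two terms in the definition of $\gamma_0$ give, respectively,
\[
\frac{\sqrt{ML}+L}{n}\lesssim\delta^{2+\gamma_0-(1+\lambda)\gamma/2}\le\delta^2,\qquad
\frac{M\phi_n}{n}\lesssim\delta^{(2+\gamma_0)(4+\gamma)/(2+\gamma)-\gamma}\le\delta^2 .
\]
Hence $\delta+\zeta\lesssim\delta\log^3n=o(\rho_n')$. If $f^*\in\cH'$, some $V\in\cV$ has $d_n(f^*,V)\le\rho_n'$ and $\sqrt{N_V/(n\log n)}\lesssim\rho_n'$. Theorem~\ref{thm:general}(a) then gives $\hat\Delta\lesssim\rho_n'/\varepsilon$, and so $\hat\Delta\le1$ for large $n$. The hypothesis of part (b) holds because $f^*\in\cH$. Parts (b) and (c) complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Let $n$ be so large that $10\varepsilon_n<\alpha$, and work on the event of Theorem~\ref{thm:main}. The band $\hat f\pm2R$ has coverage one, so some band is accepted in Step 6, as in the proof of Theorem~\ref{thm:general}(c). The output therefore has the form $\hat f\pm\hat Q$. We have
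\[
\opt(\alpha-10\varepsilon_n)\le2Q(\alpha-10\varepsilon_n)+4R/n,\qquad \rho_n/\varepsilon_n=\varepsilon_nn^{-1/(2+\gamma)}.
\]
So \eqref{eq:Q} follows from \eqref{eq:oracle}.

For the last claim, let $t_\alpha>0$ be the $(1-\alpha)$-quantile of the limit law. Both $Q(\alpha)/a_n$ and $Q(\alpha-10\varepsilon_n)/a_n$ tend to $t_\alpha$. By \eqref{eq:Q}, $\hat Q/a_n\to t_\alpha$ in probability. The distribution functions converge uniformly because the limit has no atoms, and so $\cvg(\hat C)\to1-\alpha$ in probability. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We begin with three elementary facts, which are also used for Theorem~\ref{thm:lip}. Put $\sigma=R/4$.

\begin{enumerate}
\item[(F1)] There is $c_0>0$ such that $\cH$ contains every sum of at most $K_{\max}^{\,l-1}$ functions, each depending on $K_*$ coordinates and having $C^{p_*}$ norm at most $c_0$. To see this, place at every node above the first level a smooth compactly supported function that equals a small multiple of $z_1+\dots+z_{K_{\max}}$ on $[-R,R]^{K_{\max}}$. We take $c_0\le R/12$. A sum of up to three such functions, with $N(0,\sigma^2)$ noise, then satisfies \eqref{eq:tail}, because $2e^{1/4+1/32}<3$.

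\item[(F2)] Suppose that finitely many subsets of $\RR^K$ are at supremum distance at least $\ell\le1$ from one another. Any function that is constant on each subset and bounded by $b$ has an extension with $C^p$ norm $O(b\ell^{-p})$. Indeed, extend each constant to the open $\ell/2$-neighborhood of its set, put zero elsewhere, and mollify at radius $\ell/4$.

\item[(F3)] Let $\PP_X$ be uniform on $N$ points, and let the response at the $i$th point be $N(h\theta_i,\sigma^2)$. Let $\theta_1,\dots,\theta_N,\theta'$ be i.i.d. Then every procedure satisfies
\begin{equation}\label{eq:swap}
\PP\{f^*(X)\in\hat C(X)\}\le\PP\{h\theta'\in\hat C(X)\}+\frac h\sigma\sqrt{\frac nN}\,\E|\theta_1-\theta'| ,
\end{equation}
where the probabilities include the draw of the $\theta$'s. To prove this, suppose that $X$ is the $i$th point and that $n_i$ observations fall there. Generating these observations from $\theta'$ instead of $\theta_i$ changes their law by at most $h|\theta_i-\theta'|\sqrt{n_i}/\sigma$ in total variation. After the change, the data have the same marginal law and are independent of $\theta_i$. Finally, $\E\sqrt{n_i}\le\sqrt{n/N}$.
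\end{enumerate}

The priors that we use are unbounded. Interpolating a draw by a single H\"older function would cost a logarithmic factor. The next lemma avoids this loss by spreading the rare large values over three functions. The use of expanders is borrowed from sparse recovery \citep{berinde2008}.

\begin{lemma}\label{lem:interp}
Let $p\ge1$, let $K\ge1$ and $J\ge5$ be integers, and put $N=2^{JK}/32$. There are $N$ distinct points $(z_{i1},z_{i2},z_{i3})\in([0,1]^K)^3$ with the following property. If $\theta\in\RR^N$ satisfies
\begin{equation}\label{eq:sparse}
\#\{i:|\theta_i|>(6/5)^{k-1}\}\le N2^{-7Kk^2}\qquad\text{for all }k\ge1,
\end{equation}
then there are $m_1,m_2,m_3$, with $C^p$ norms $O(N^{p/K})$, such that
\[
m_1(z_{i1})+m_2(z_{i2})+m_3(z_{i3})=\theta_i\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: nested cells.} Put $\ell=2^{-J-1}$. Define $t_0=0$ and $t_b=t_{b-1}+\ell(3/2)^{\nu(b)}$ for $1\le b<2^J$, where $2^{\nu(b)}$ is the largest power of two that divides $b$. The last point is at most $\ell\sum_{j\ge0}2^{J-1-j}(3/2)^j=1$. The product grid $\{t_b\}^K$ has $32N$ points.

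For $0\le j\le J$, split the $t_b$ into consecutive blocks of size $2^j$, and call a product of $K$ blocks a $j$-cell. A $j$-cell has $2^{jK}$ points, and distinct $j$-cells are at distance at least $\ell(3/2)^j$. We use three copies of the grid, and regard cells in different copies as different. In each copy the $N$ indices will be placed at distinct grid points, so that each index lies in three $j$-cells.

\medskip
\textbf{Step 2: expansion.} Put $B_j=N2^{-4jK}$. We claim that the placement can be chosen so that, for all $j\ge1$,
\begin{equation}\label{eq:expand}
\text{every set of $b\le B_j$ indices meets at least $5b/3$ of the $j$-cells.}
\end{equation}
Choose three independent uniformly random injections. Fix a set of $b\le B_j$ indices and reveal its $3b$ positions one at a time. Each position falls in a previously seen $j$-cell with conditional probability at most $b2^{jK}/(31N)\le1$. Failure of \eqref{eq:expand} requires more than $4b/3$ such repeats. So the probability that some set of size $b$ fails is at most
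\[
\Bigl(\frac{eN}{b}\Bigr)^b\,2^{3b}\Bigl(\frac{b2^{jK}}{31N}\Bigr)^{4b/3}=\Bigl\{\frac{8e}{31^{4/3}}\Bigl(\frac b{B_j}\Bigr)^{1/3}\Bigr\}^b\le4^{-b}\,b\,B_j^{-1/3}.
\]
The sum over $b\ge1$ and over the $j$ with $B_j\ge1$ is at most $\frac49(1-2^{-4/3})^{-1}<1$. This proves the claim.

\medskip
\textbf{Step 3: one correction.} Let $\psi\in\RR^N$ have support $S$. Let $S^+$ be the set of indices that share a $j$-cell with a member of $S$. Then $S\subset S^+$ and $|S^+|\le3\cdot2^{jK}|S|$. Suppose that $|S^+|\le B_j$.

Take five copies of each index in $S^+$ and three copies of each $j$-cell. By \eqref{eq:expand} and Hall's marriage theorem, every copy of an index can be matched to a separate copy of one of its cells. This gives integers $o_{ic}\ge0$, for $i\in S^+$, that vanish unless $i$ lies in the cell $c$, with
\[
\sum_co_{ic}=5,\qquad\sum_io_{ic}\le3 .
\]
Define $\varphi(c)=\frac15\sum_{i\in S^+}o_{ic}\psi_i$, so that $|\varphi|\le\|\psi\|_\infty$. Let $\psi_i'=\psi_i-\sum_{c\ni i}\varphi(c)$. For $i\in S^+$,
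\[
|\psi_i'|=\frac15\Bigl|\sum_{c\ni i}\sum_{i'\ne i}o_{i'c}\psi_{i'}\Bigr|\le\frac{9-5}{5}\,\|\psi\|_\infty .
\]
For $i\notin S^+$, the cells of $i$ contain no member of $S$, and so $\psi_i'=0$. Thus $\psi'$ is supported on $S^+$ and $\|\psi'\|_\infty\le\frac45\|\psi\|_\infty$.

\medskip
\textbf{Step 4: all corrections.} Split $\theta$ into layers. Layer $0$ keeps the entries with $|\theta_i|\le1$, and layer $k\ge1$ keeps those with $(6/5)^{k-1}<|\theta_i|\le(6/5)^k$. To each nonzero layer $k\ge1$, apply Step 3 successively with $j=k,k-1,\dots,1$. Each application multiplies the size of the support by at most $2^{3kK}$. By \eqref{eq:sparse}, every set $S^+$ that occurs has size at most $N2^{-4Kk^2}\le B_j$, as required. The same bound shows that $k\le J$. What remains of each layer is matched exactly on the $0$-cells of the first copy of the grid, where every index has its own cell.

The values assigned to the $j$-cells for layer $k$ are bounded by $(6/5)^k(4/5)^{k-j}$. Extend them by (F2), separately in the three copies, and add the extensions over $j$ and $k$. This gives $m_1,m_2,m_3$. Since $p\ge1$, their $C^p$ norms are at most a constant times
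\[
\sum_{k\ge0}\sum_{j=0}^k\Bigl(\frac65\Bigr)^k\Bigl(\frac45\Bigr)^{k-j}\Bigl(\frac23\Bigr)^{jp}\ell^{-p}\le\ell^{-p}\sum_{k\ge0}\Bigl(\frac{24}{25}\Bigr)^k\sum_{j\ge0}\Bigl(\frac56\Bigr)^j\lesssim N^{p/K}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\omega=\min\{\alpha',1-\alpha\}/8$.

\medskip
\textbf{Step 1: two priors.} Following \citet{ingham1934}, let
\[
\Lambda(z)=\frac{\sin3z}{\pi z}\prod_{k\ge1}\frac{\sin(z/k^2)}{z/k^2}.
\]
Each factor with $k^2\le|z|/e$ is at most $1/e$ in absolute value, so $|\Lambda(z)|\lesssim\exp(-\sqrt{|z|/e})$. The Fourier transform of $\Lambda$ is the indicator of $[-3,3]$ convolved with a probability law on $[-2,2]$. It takes values in $[0,1]$ and equals one on $[-1,1]$.

For $S\ge1$ put $\Lambda_S(z)=\Lambda(z/S)/S$. Let $\nu_0$ be the point mass at zero, let $\nu_1$ be the uniform law on $[-1,1]$, and set $G=(\nu_1-\nu_0)*\Lambda_S$. Then $\int G=0$, and $\int|G|\to0$ as $S\to\infty$, by continuity of translations in $L_1$. Fix $S$ so that $w:=\int G_+=\int G_-\le\omega$, where $G_\pm$ are the positive and negative parts. Define the probability laws
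\[
\pi_0=\frac{\nu_0+G_+\,dz}{1+w},\qquad\pi_1=\frac{\nu_1+G_-\,dz}{1+w}.
\]
For some $c'>0$, both give mass $O(e^{-c'\sqrt t})$ to $\{|z|>t\}$. Their difference is
\[
\pi_1-\pi_0=\frac{(\nu_1-\nu_0)-(\nu_1-\nu_0)*\Lambda_S}{1+w}.
\]

Let $\varphi_n$ be the centered Gaussian density with variance $v_n=8S^2\log n$, and put $H=\varphi_n-\Lambda_S*\varphi_n$. The Fourier transform of $H$ vanishes on $[-1/S,1/S]$ and is bounded by $e^{-v_nt^2/2}$ elsewhere. Hence $\|H\|_\infty\le n^{-4}$. Also $\int z^2|H(z)|\,dz\lesssim v_n$. Splitting the integral at $|z|=n$ gives $\int|H|\lesssim n^{-2}\log n$. Therefore
\begin{equation}\label{eq:tv}
\mathrm{TV}(\pi_0*\varphi_n,\pi_1*\varphi_n)\lesssim n^{-2}\log n .
\end{equation}

\medskip
\textbf{Step 2: the regression problems.} Apply Lemma~\ref{lem:interp} with $(p,K)=(p_*,K_*)$. Let $\PP_X$ be uniform on its $N$ points, with any remaining coordinates set to zero. Draw $\theta_1,\dots,\theta_N$ independently from $\pi_0$ or from $\pi_1$, and let the response at the $i$th point be $N(h\theta_i,\sigma^2)$. Write $\PP_0$ and $\PP_1$ for the two joint laws.

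By Markov's inequality, the probability that $\theta/b$ violates \eqref{eq:sparse} is at most a constant times
\[
\sum_{k\ge1}2^{7K_*k^2}\exp\bigl\{-c'\sqrt{b\,(6/5)^{k-1}}\bigr\}.
\]
Fix $b$, independently of $N$, so that this probability is at most $\omega$ under both priors. Take $h=c_3N^{-1/\gamma}$ with $c_3$ small. By Lemma~\ref{lem:interp} and (F1), the law of $(X,Y)$ belongs to $\cM(\cH)$ whenever $\theta/b$ satisfies \eqref{eq:sparse}. Finally, choose the smallest $J$ for which
\begin{equation}\label{eq:snr}
\frac{\sigma^2N}{2nh^2}\ge v_n .
\end{equation}
Then $N\asymp(n\log n)^{\gamma/(2+\gamma)}$ and $h\asymp\rho_n$.

\medskip
\textbf{Step 3: the priors cannot be distinguished.} With probability at least $1-Ne^{-n/(3N)}\to1$, every point receives $n_i\le2n/N$ observations. Condition on such covariates. The sample means at the occupied points are independent and sufficient. After division by $h$, the $i$th mean is $\theta_i$ plus Gaussian noise, whose variance is at least $v_n$ by \eqref{eq:snr}. Further convolution does not increase total variation. By \eqref{eq:tv} and $N\le n$, the laws of the data under $\PP_0$ and $\PP_1$ are at total variation distance $o(1)$.

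\medskip
\textbf{Step 4: the length.} Let $\hat C$ be honest, and put $\Xi=\min\{1,|\hat C(X)|/(2h)\}$, where $|\cdot|$ denotes width. Honesty and Step 2 give
\[
\PP_1\{f^*(X)\in\hat C(X)\}\ge1-\alpha-\omega .
\]
For an independent $\theta'\sim\pi_1$ we have $\PP_1\{h\theta'\in\hat C(X)\}\le\E_1\Xi+\omega$. The last term of \eqref{eq:swap} is $O(v_n^{-1/2})$ by \eqref{eq:snr}. Together with Step 3, this gives
\[
\E_0\Xi\ge\E_1\Xi-o(1)\ge1-\alpha-2\omega-o(1).
\]
Let $E$ be the event that $\theta/b$ satisfies \eqref{eq:sparse} and that at least $(1-\alpha')N$ entries of $\theta$ vanish. Since $\pi_0(\{0\})\ge1-\omega$, the law of large numbers gives $\PP_0(E)\ge1-\omega-o(1)$. Hence, for large $n$,
\[
\E_0(\Xi1_E)\ge1-\alpha-3\omega-o(1)\ge(1-\alpha)/2 .
\]
So some $\theta\in E$ has $\E\,\len(\hat C)\ge(1-\alpha)h$. The design and the noise law did not depend on $\theta$, which proves the last assertion of the theorem.
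\end{proof}

\section{Proof of Theorem~\ref{thm:lip}}

Put $\omega=(1-\alpha)/8$. Consider a regular grid of $N$ points in $[0,1]^{K_*}$, and let $h=c_4N^{-1/\gamma}$ with $c_4$ small. By (F1) and (F2), any assignment of values in $[-2h,2h]$ to the grid is attained by a function in $\cH(l,\cP)$. If $l\ge2$, the same holds for $\cH(l-1,\cP)$. In both parts we take $N\asymp n^{\gamma/(2+\gamma)}$, with a constant large enough to make $nh^2/N$ as small as required. Then $h\asymp n^{-1/(2+\gamma)}$.

\medskip
\textbf{Part (a).} Use the setting of (F3) on this grid, with $\theta_i$ uniform on $[-1,1]$. Arrange that the last term of \eqref{eq:swap} is at most $\omega$. On average over $\theta$, every procedure satisfies
\[
\E\,\cvg(\hat C)\le\frac{\E\,\len(\hat C)}{2h}+\omega .
\]
This proves the first claim. For $\hat C=\hat f\pm\omega h$, the right-hand side is $2\omega$. By Markov's inequality, this band has coverage at least $1-\alpha$ with probability at most $1/4$. Hence, for some $\theta$, we have $Q(\alpha)>\omega h$ with probability at least $3/4$.

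\medskip
\textbf{Part (b).} Let $\PP_X$ be uniform on the $N^2$ pairs $(i,j)$ of grid points, placed in two disjoint blocks of coordinates. Let $f^*(i,j)=h\theta_i\psi_j$, where the $\theta_i$ are uniform on $[-1,1]$, the $\psi_j$ are uniform signs, and all are independent. To see that $f^*\in\cH$, take inner functions with values $2h\theta_i$ and $2h\psi_j$, and the $1$-Lipschitz outer function
\[
m(z)=h\,\mathrm{clip}\Bigl(\frac{z_1}{2h}\Bigr)\,\mathrm{clip}\Bigl(\frac{z_2}{2h}\Bigr),
\]
where clipping is to $[-1,1]$. Let $Y\in\{-R,R\}$ have conditional mean $f^*(X)$. Let $\PP_0$ be the corresponding law with $f^*\equiv0$.

Condition on the test point $X=(i,j)$ and on $(\theta_i,\psi_j)$. The likelihood ratio of the data with respect to $\PP_0$ has second moment
\[
\E\Bigl(1+\frac{h^2}{R^2}O_1O_2\Bigr)^n\le\E\exp\Bigl(\frac{nh^2}{2R^2}O_1^2\Bigr)\,\E\exp\Bigl(\frac{nh^2}{2R^2}O_2^2\Bigr).
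\]
Here $O_1=N^{-1}\theta^\top\tilde\theta$ and $O_2=N^{-1}\psi^\top\tilde\psi$, where $(\tilde\theta,\tilde\psi)$ is a conditionally independent copy of $(\theta,\psi)$. Each of $O_1$ and $O_2$ is the sum of a constant of size at most $1/N$ and a centered sub-Gaussian variable with variance proxy $1/N$. So, with $b=nh^2/(NR^2)<1/2$, the second moment is at most $e^{2b}/(1-2b)$. Take $b$ small enough that the conditional law of the data is within $\omega$ of its law under $\PP_0$ in total variation.

Given $X$, the value $f^*(X)$ is uniform on $[-h,h]$. For an honest procedure we conclude that
\[
1-\alpha\le\PP\{f^*(X)\in\hat C(X)\}\le\frac{\E_0\,\len(\hat C)}{2h}+\omega ,
\]
which gives $\E_0\,\len(\hat C)\ge(1-\alpha)h$. \qed

\end{document}
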